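# Constrained Nash Equilibria of the Towsley–Wynter Network Game: $O(n)$ Operations in the Interior Case and $O(n\log^4 n)$ in General

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the load-routing game of Towsley and Wynter, in which senders with quadratic payoffs share the capacities of receivers on a complete bipartite network of $n$ agents. Their $O(n\log n)$ algorithm for the normalized equilibrium rests on a formula that is valid only for interior instances, those in which the sign constraints on the flows can be dropped. We solve interior instances in $O(n)$ arithmetic operations, and all instances in $O(n\log^4 n)$. Both algorithms are exact and deterministic, and return $n$ dual values from which any flow is obtained in constant time. General instances require $\Omega(n\log n)$ operations in the algebraic computation tree model.

## 1 Introduction

We are concerned with selfish routing from overloaded agents to agents with spare capacity. Each sender divides its load among the receivers, and the value of a receiver falls linearly with the total load sent to it. Since the senders also share each receiver's capacity, they interact through their constraints as well as their payoffs. The game has $O(n)$ parameters but up to $n^2/4$ flows.

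Towsley and Wynter [17] give an $O(n\log n)$ algorithm for the equilibrium in which all senders have the same capacity multipliers, a normalized equilibrium in the sense of Rosen [16]. They order senders and receivers in one list and search it for the binding constraints. Their expression for the flows contains no multipliers for the constraints $x_{ik}\ge0$. It describes the equilibrium only when these constraints can be dropped, and it can give negative flows otherwise.

Methods that do handle unused links are available for broader models. Cominetti et al. [6] use a convex potential for affine splittable routing, and Abolhassani et al. [1] use one for network Cournot competition. Huang [11] and Harks and Timmermans [10] give exact combinatorial algorithms for classes of affine routing games without shared capacities. Minimizing the potential of our game is a separable quadratic flow problem, so the strongly polynomial algorithms of Végh [18] and of Cui et al. [7] apply. Calvillo and Romero [5] solve the related problem of finding the least-norm point of a transportation polytope in time linear in the number of variables. These methods carry a variable for every link, and hence need at least quadratic time here. We know of no earlier exact subquadratic algorithm covering all instances of the game.

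In this paper we prove three bounds on the number of arithmetic operations for the game of [17].

1. Whenever the formula of [17] is valid, the equilibrium can be found in $O(n)$ operations, which is optimal.
2. On every instance it can be found in $O(n\log^4 n)$ operations. If the receivers are allowed different slopes, with ratio at most $\kappa$, the bound is $O(n\log^3 n\log(n\kappa))$.
3. An algebraic computation tree that solves all instances needs depth $\Omega(n\log n)$.

The second bound is the main contribution. A factor of $\log^3 n$ remains between it and the third.

The first bound uses median-based pruning, in the manner of Megiddo and Tamir [13]. For the second, we reduce the game to one equation in one unknown, whose evaluation merges three sorted lists. This extends the single ordering of [17], and reflects the nesting of supports familiar from Orda et al. [14] and Altman et al. [2]. We solve the equation by bisection, repairing the merged order at each step instead of recomputing it. The order is checked by local certificates, as in kinetic data structures [3], which we store by the method of Overmars and van Leeuwen [15]. The idea of paying for merged segments through the gaps between elements appears in Farach and Thorup [9] and Iacono and Özkan [12]. Lemmas 3 and 5 give the properties of the game that make these tools applicable.

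Section 2 defines the model. Section 3 derives the one-parameter description of the equilibrium and its properties. Section 4 contains the algorithms, their complexity and the lower bound.

## 2 Preliminaries

Let $S$ and $R$ be the nonempty sets of senders and receivers, with $m=|S|$ and $n=|S|+|R|$. Every sender is linked to every receiver. Sender $i$ has excess load $A_i>0$. Receiver $k$ has spare capacity $C_k>0$, preference $\beta_k\ge0$ and slope $\alpha_k>0$. Write $x_{ik}$ for the flow from $i$ to $k$, and $X_k=\sum_i x_{ik}$. Sender $i$ solves

$$\max_{x_i}\; U_i(x)=\sum_{k\in R}x_{ik}(\beta_k-\alpha_kX_k) \tag{1}$$

subject to

$$\sum_{k\in R}x_{ik}\le A_i,\qquad X_k\le C_k\quad(k\in R), \tag{2}$$

$$x_{ik}\ge0\quad(k\in R). \tag{3}$$

The game solved in [17] has $\alpha_k=1$. Unlike [17], we do not assume that total capacity covers total load.

After scaling the payoffs we may suppose that $\max_k\alpha_k=1$. Put

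$$w_k=1/\alpha_k,\qquad c_k=\alpha_kC_k,\qquad \kappa=\max_k w_k,\qquad T=\sum_iA_i,$$

so that $1\le w_k\le\kappa$. We write $u^+=\max(u,0)$.

A Nash equilibrium is *normalized* if the senders' optimality conditions hold with a common multiplier $\lambda_k\ge0$ for each constraint $X_k\le C_k$. These are precisely the optimality conditions for minimizing

$$\Psi(x)=\sum_{k\in R}\Big[\frac{\alpha_k}{2}\Big(X_k^2+\sum_{i\in S}x_{ik}^2\Big)-\beta_kX_k\Big]$$

subject to (2) and (3) for all $i$, since $\partial\Psi/\partial x_{ik}=-\partial U_i/\partial x_{ik}$.

We call an instance *interior* if the minimizer of $\Psi$ subject to (2) alone is nonnegative. This includes every instance whose normalized equilibrium uses all links. Equations (15)–(17) of [17], with the correct binding constraints, describe this relaxed minimizer.

Not every instance is interior. Take unit slopes, $A=(10,1)$, $\beta=(9,3)$ and $C=(10,10)$. The relaxed minimizer has $x_2=(3/2,-1/2)$, whereas the equilibrium is $x_1=(4,3/2)$, $x_2=(1,0)$.

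We count additions, subtractions, multiplications, divisions, comparisons and memory accesses at unit cost. We make no claim about bit complexity.

## 3 Optimal solutions

We begin with the standard dual description.

**Theorem 1.** *The game has a unique normalized equilibrium $x^*$. It is given by*

$$x^*_{ik}=w_k(p_k-\mu_i)^+ \tag{4}$$

*for any $\mu\in\mathbb R^S$ and $p\in\mathbb R^R$ that satisfy the following conditions, where $g_k=\sum_i(p_k-\mu_i)^+$:*

$$\mu_i\ge0,\qquad \sum_kw_k(p_k-\mu_i)^+\le A_i,\qquad\text{with at least one equality for each } i; \tag{5}$$

$$p_k+g_k\le\beta_k,\qquad g_k\le c_k,\qquad\text{with at least one equality for each } k. \tag{6}$$

**Proof.** The function $\Psi$ is strictly convex, and the feasible set is a polytope containing $0$. This gives existence and uniqueness. Under (4) we have $g_k=\alpha_kX_k$. Set $\lambda_k=\beta_k-g_k-p_k$. Then (5) and (6) express feasibility and complementary slackness for (2). Moreover,

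$$\partial U_i/\partial x_{ik}-\lambda_k-\mu_i=(p_k-\mu_i)-(p_k-\mu_i)^+,$$

which is nonpositive, and is zero when $x_{ik}>0$. ∎

Our algorithms return $(\mu,p)$. Each flow then follows from (4), and each receiver's load from $X_k=w_k\min(c_k,\beta_k-p_k)$.

If (3) is dropped, the optimality conditions are (4)–(6) without the positive parts. With $M=\sum_i\mu_i$, $P=\sum_kw_kp_k$ and $\bar w=\sum_kw_k$, they become

$$\mu_i=\frac{(P-A_i)^+}{\bar w},\qquad p_k=\min\Big\{\frac{\beta_k+M}{m+1},\frac{c_k+M}{m}\Big\}. \tag{7}$$

Forming the sums $M$ and $P$ from (7) gives two equations,

$$M=\varphi(P),\qquad P=\psi(M). \tag{8}$$

They have a solution because the relaxed problem has a minimizer.

We now turn to general instances. Number the senders so that $A_1\ge\dots\ge A_m$, and define

$$\Phi(h)=\sum_i(A_i-h)^+,\qquad v_i=\Phi(A_i).$$

Then $0=v_1\le\dots\le v_m<T$. For a real parameter $\theta$, the *sweep* is the pair of continuous piecewise linear functions $s(g),v(g)$ of a time $g\ge0$ defined by

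$$s(0)=\theta^+,\qquad v(0)=(-\theta)^+,\qquad s'=1+\frac1a,\qquad v'=b. \tag{9}$$

Here the derivatives are right derivatives, and

$$a=\#\{i:v_i\le v(g)\}\ge1,\qquad b=\sum_{k:\ \beta_k>s(g),\ c_k>g}w_k.$$

We regard $v$, $s$ and $g$ as three nondecreasing clocks, with thresholds $v_i$, $\beta_k$ and $c_k$ respectively. Receiver $k$ *closes* at the first time $g_k$ at which $s\ge\beta_k$ or $g\ge c_k$. Once all receivers have closed, $v$ is constant. Let $f(\theta)$ be $T$ minus this constant:

$$f(\theta)=T-v(0)-\sum_kw_kg_k. \tag{10}$$

After the three lists of thresholds have been sorted, a sweep takes $O(n)$ operations.

**Lemma 1.** *If $f(\theta)=0$, the sweep at $\theta$ yields a solution of (5) and (6) in $O(n)$ operations.*

**Proof.** Let $t(g)=s(g)-g$, so that $t'=1/a$. Let $\gamma_i$ be the first time at which $v\ge v_i$. It is finite because $v$ reaches $T$. Set $\mu_i=t(\gamma_i)\ge t(0)\ge0$. Set $p_k=t(g_k)$ if $\beta_k>s(0)$, and $p_k=\beta_k$ otherwise.

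The function $\sum_i(t(g)-\mu_i)^+$ vanishes at $0$ and has right derivative $a\cdot(1/a)=1$, so it equals $g$. If $\beta_k>s(0)$, the closing time $g_k$ is therefore the quantity $g_k$ of Theorem 1, and $p_k+g_k=s(g_k)$. The closing rule gives (6). Otherwise $p_k\le t(0)$, both quantities $g_k$ are zero, and (6) holds again.

The map $\Phi$ is a decreasing bijection from $(-\infty,A_1]$ to $[0,\infty)$. Put $h(g)=\Phi^{-1}(v(g))$. Both $h(g)$ and $\sum_kw_k(p_k-t(g))^+$ have right derivative $-b/a$. Both vanish when the last receiver closes, since $\Phi(0)=T$. Hence they are equal, and

$$\sum_kw_k(p_k-\mu_i)^+=h(\gamma_i)\le A_i.$$

Strict inequality means $v(\gamma_i)>v_i$. This forces $\gamma_i=0$ and $\theta<0$, and so $\mu_i=0$. Thus (5) holds. ∎

We next describe the sweep combinatorially. An *event* is the arrival of a clock at one of its thresholds. Its type is *sender*, *preference* or *capacity*, for $v$, $s$ and $g$ respectively. Fix sorted orders $\beta_{(1)}\le\beta_{(2)}\le\cdots$ and $c_{(1)}\le c_{(2)}\le\cdots$. A *position* $Q=(a,j,l)$ records how many thresholds of each type have been passed. Let $b(Q)$ be the sum of $w_k$ over the receivers that are neither among the first $j$ by preference nor among the first $l$ by $c_k$.

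At a given position the sweep has the form

$$s=(1+1/a)g+y,\qquad v=bg-z.$$

We call $(y,z)$ the *state*. Initially it is $(s(0),-v(0))$. Continuity of $s$ and $v$ gives the following rules. In them $a,j,l,b$ refer to the position before the event, and $\Delta\ge0$ is the drop in $b$ that the event causes.

$$\begin{array}{lll}
\text{sender:}& g=(v_{a+1}+z)/b, & y\leftarrow y+g/(a(a+1));\\
\text{preference:}& g=a(\beta_{(j+1)}-y)/(a+1), & z\leftarrow z-\Delta g;\\
\text{capacity:}& g=c_{(l+1)}, & z\leftarrow z-\Delta g.
\end{array} \tag{11}$$

A *word* is a path of positions in which each step is one event. It *fits* $\theta$ if it lists the events of the sweep in order of time and ends at the first position with $b=0$. Ties may be broken in any way that respects the three sorted lists. The initial position counts $v_1$ and all thresholds below the initial clock values, and none above them. At the end of a fitting word, $f(\theta)=T+z$.

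A *segment* is a sequence of consecutive steps of one type, with $b>0$ before each step. A *run* is a maximal segment of a word. By (11), a segment acts on the state by an affine map.

**Lemma 2.** *Append a segment to a prefix of a word that fits $\theta$. Let $(a,j,l)$, $b$ and $(y,z)$ be the values after the segment, and $g$ the time of its last event, all computed by (11). The result is again a prefix of a word that fits $\theta$ if and only if, among the inequalities*

$$bg-z\le v_{a+1},\qquad (1+1/a)g+y\le\beta_{(j+1)},\qquad g\le c_{(l+1)}, \tag{12}$$

*the two that belong to the other types hold. A missing threshold is read as $+\infty$.*

**Proof.** Applying (11) along the segment amounts to continuing the sweep while ignoring the thresholds of the other two clocks. All clocks increase strictly while $b>0$. The continuation therefore agrees with the true sweep until one of those two clocks exceeds its next threshold. The two inequalities say that this has not happened by time $g$. ∎

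We call these two inequalities the *tests* of the segment.

**Corollary 1.** *Within each of the half-lines $\theta\le0$ and $\theta\ge0$, the parameters that a given word fits form a closed interval, possibly empty. On it, $f$ and the times of the word's events are affine. In particular, $f$ is continuous.*

**Proof.** On each half-line the initial state is affine in $\theta$. The conditions on the initial position and the tests are thus weak linear inequalities in $\theta$. There are finitely many words, and their intervals cover the line. ∎

At each position define

$$\eta=by+(1+1/a)z.$$

Differentiating (11) gives the effect of an event on the differentials of $y$, $z$ and $\eta$:

$$\begin{array}{ll}
\text{sender:}& dy\leftarrow dy+dz/(a(a+1)b);\\
\text{preference:}& dz\leftarrow dz+\Delta\,a\,dy/(a+1);\\
\text{capacity:}& d\eta\leftarrow d\eta-\Delta\,dy.
\end{array} \tag{13}$$

In each line the other two differentials are unchanged. For $d\eta$ in the first line, this is the identity $\frac1{a(a+1)}+\frac1{a+1}=\frac1a$. In the second line, the loss of $\Delta\,dy$ from $b\,dy$ cancels the gain in $(1+1/a)\,dz$.

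The *class* of a test is the ordered pair formed by the type of its segment and the type of the threshold tested. There are six classes.

**Lemma 3.** *Express all tests of a sequence of consecutive segments as half-planes in the state at the start of the sequence. Within one class, their normals lie all in the nonnegative quadrant or all in the nonpositive quadrant. Their directions turn monotonically along the sequence, in a sense that depends only on the class.*

**Proof.** In (12), the time $g$ equals $(v_a+z)/b$, $a(\beta_{(j)}-y)/(a+1)$ or $c_{(l)}$, according to the type of the segment. Substitution shows that each test compares one quantity at the end of the segment with a constant:

| Segment | Sender threshold | Preference threshold | Capacity threshold |
|---|---|---|---|
| sender | | $\eta\le$ const | $z\le$ const |
| preference | $\eta\ge$ const | | $y\ge$ const |
| capacity | $z\ge$ const | $y\le$ const | |

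Take gradients with respect to the starting state. Initially $\nabla y=(1,0)$ and $\nabla z=(0,1)$. By (13), an event at most adds a nonnegative multiple of one of them to the other. Both therefore stay nonnegative, with $\det(\nabla y,\nabla z)=1$, while $\nabla y$ turns counterclockwise and $\nabla z$ clockwise.

The vector $\nabla\eta=b\nabla y+(1+1/a)\nabla z$ is nonnegative and nonzero. It changes only at capacity events, where

$$\det(\nabla\eta,\nabla\eta-\Delta\nabla y)=\Delta(1+1/a)\ge0.$$

Hence it turns counterclockwise. ∎

At the start of the sweep, only one coordinate of the state varies with $\theta$. The next lemma advances to a position where both do. A dot denotes a derivative in $\theta$.

**Lemma 4.** *In $O(n\log n)$ operations one can find either a zero of $f$, or an interval $I=[\theta_0,\theta_1]$ and a position $Q_0$ with the following properties. We have $f(\theta_0)<0<f(\theta_1)$ and $b(Q_0)>0$. Every $\theta\in I$ has a fitting word through $Q_0$. The state at $Q_0$ is a known affine function of $\theta$, with*

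$$\dot y\ge\frac1{n^3\kappa},\qquad \dot z\ge\frac12,\qquad \dot\eta\le n\kappa. \tag{14}$$

**Proof.** We stop whenever a zero is found. By (10), $f(-T)\le0$ and $f(\max_k\beta_k)=T$, which gives a first interval. To *refine* by a set of $O(n)$ numbers is to sort them and use binary search to obtain a subinterval that still has a sign change and has none of them in its interior. This costs $O(n\log n)$. We argue for $\theta$ in the interior of the current interval, and the endpoints follow from Corollary 1.

First refine by the numbers $-v_i$, which include $0$, and the numbers $\beta_k$.

*Case $\theta<0$.* The initial value of $a$ is now fixed. Until the next sender event we have $s=(1+1/a)g$. In the sweep that ignores further sender events, the preference and capacity events thus have fixed times, and $v(g)=-\theta+v^\circ(g)$ for a fixed function $v^\circ$. If $a<m$, refine by the numbers $v^\circ(\gamma)-v_{a+1}$, where $\gamma$ ranges over these times.

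Now either no further sender event occurs for any $\theta$, or the next one has a fixed place among the other events. In the first case $f$ is affine, and we find its zero. In the second case let $Q_0$ be the position just after that event. Before it, $(\dot y,\dot z)=(0,1)$. By (13), at $Q_0$ we have $\dot y=1/(a(a+1)b)$, $\dot z=1$ and $\dot\eta\le2$. These satisfy (14).

*Case $\theta>0$.* The set of receivers closed at time $0$ is now fixed, and we disregard them. Let $(s^\circ,v^\circ)$ be the sweep from $(0,0)$ in which the remaining receivers close only at their capacities. The true sweep is $(\theta+s^\circ,v^\circ)$ until an open receiver reaches its preference threshold.

Refine by the numbers $\beta_k-s^\circ(c_k)$. Some $k$ must satisfy $\theta+s^\circ(c_k)>\beta_k$, since otherwise $f$ would be constant on the interval. Take the first such $k$ in the preference order. Refine by the numbers $\beta_k-s^\circ(\gamma)$, where $\gamma$ ranges over the sender and capacity event times of $(s^\circ,v^\circ)$.

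The position $Q_0$ just after the preference event of $k$ is now fixed. Earlier preference events concern receivers that are already closed, and leave the state unchanged. So $(\dot y,\dot z)=(1,0)$ before this event. At $Q_0$ we have $\dot y=1$, $\dot z=w_ka/(a+1)$ and $\dot\eta\le\bar w$, which satisfy (14). If $b(Q_0)=0$, then $f$ is affine and we find its zero. ∎

From now on, words start at $Q_0$, and only the events after $Q_0$ are considered. There are at most $2n$ of them.

Some sender events may never occur. For the analysis only, we give them times by replacing $b$ with $\max(b,1)$. Since $w_k\ge1$, this *extended sweep* agrees with the original until the last receiver closes. Let $\tau_e(\theta)$ be the time of event $e$ in the extended sweep, and put $\Lambda=2n^3\kappa$.

**Lemma 5** (Sensitivity analysis). *On $I$, each $\tau_e$ is continuous and piecewise affine. Its slopes lie in $[1/\Lambda,\Lambda]$ for a sender event and in $[-\Lambda,-1/\Lambda]$ for a preference event. For a capacity event it is constant.*

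**Proof.** Rules (11) and (13), Lemma 2 and the proof of Corollary 1 apply to words that list all events of the extended sweep, with $\max(b,1)$ in place of $b$. This gives the first assertion.

Along such a word, (13) and (14) show that $\dot y$ and $\dot z$ never decrease, while $\dot\eta=b\dot y+(1+1/a)\dot z$ never increases. Since $1\le b\le n\kappa$ in the extended sweep, we have throughout

$$\frac1{n^3\kappa}\le\dot y\le n\kappa,\qquad \frac12\le\dot z\le n\kappa.$$

By (11), the slopes for the three types are $\dot z/b$, $-a\dot y/(a+1)$ and $0$. ∎

## 4 Linear and near-linear dual algorithms for the constrained equilibrium

Algorithm 1 is run first. Algorithm 2 is needed only if Algorithm 1 reports that the instance is not interior.

**Notation.** Each term of $\varphi$ has one breakpoint, $A_i$. Each term of $\psi$ has one breakpoint, $m\beta_k-(m+1)c_k$. Algorithm 1 keeps closed intervals $J_P$ and $J_M$ that contain the coordinates of every solution of (8). A term is *undecided* if its breakpoint lies in the interior of the corresponding interval. The other terms of each function are affine on that interval and are kept as one sum.

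**Algorithm 1.**

1. *Initialization.* Set $J_P=J_M=\mathbb R$.
2. *Loop.* While undecided terms remain, take the function that has more of them. We describe the step for $\varphi$; the step for $\psi$ is symmetric.

   (a) Let $P$ be the median undecided breakpoint, and let $M=\varphi(P)$.

   (b) If $M$ lies above $J_M$, make $P$ the upper end of $J_P$. If it lies below, make $P$ the lower end.

   (c) If $M\in J_M$, compute $P-\psi(M)$. If this is zero, go to step 3. Make $P$ the upper end of $J_P$ if it is positive, and the lower end if it is negative.
3. *Termination.* Unless a solution has been found, solve the now linear system (8) on $J_P\times J_M$. Compute $(\mu,p)$ by (7). Return it if $\min_kp_k\ge\max_i\mu_i$. Otherwise report that the instance is not interior.

Algorithm 2 stores words as sequences of segments, which need not be maximal. The following procedure builds a word that fits $\theta\in I$ from a stored word $W$, leaving $W$ intact. It is correct by Lemma 2.

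**Update$(W,\theta)$.** Start at $Q=Q_0$, with the state given by Lemma 4 and an empty output. Repeat the following two steps, stopping as soon as $b(Q)=0$.

1. *Copy.* If $Q$ lies on $W$, take the part of $W$ after $Q$, cutting a segment if necessary. Append its segments to the output up to, but excluding, the first one that fails a test. Advance $Q$ and the state.
2. *Compute.* Choose a type whose next event is earliest. By binary search on the length, find the longest segment of that type from $Q$ that passes its tests. Append it, and advance $Q$ and the state.

The *size* of an update is the number of times it executes step 2. The size is at most $2n$, and it is positive if $W$ does not fit $\theta$.

**Algorithm 2.**

1. *Initialization.* Apply Lemma 4. If it gives a zero, go to step 3. Otherwise build words $W_0$ and $W_1$ that fit $\theta_0$ and $\theta_1$.
2. *Loop.*

   (a) Find the largest $\theta\in[\theta_0,\theta_1]$ that $W_0$ fits. If $f(\theta)\ge0$, find a zero on $[\theta_0,\theta]$ by linear interpolation and go to step 3. Otherwise set $\theta_0=\theta$.

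   (b) Find the smallest $\theta\in[\theta_0,\theta_1]$ that $W_1$ fits. If $f(\theta)\le0$, find a zero on $[\theta,\theta_1]$ by linear interpolation and go to step 3. Otherwise set $\theta_1=\theta$.

   (c) Let $\theta=(\theta_0+\theta_1)/2$. Run Update$(W_0,\theta)$ and Update$(W_1,\theta)$ in alternation, one operation at a time. The first to finish gives $f(\theta)$. If $f(\theta)=0$, go to step 3.

   (d) Let $u=0$ if $f(\theta)<0$, and $u=1$ otherwise. Complete the update of $W_u$ and abandon the other. Replace $W_u$ by the result, and set $\theta_u=\theta$. We call this update *accepted*.
3. *Termination.* Compute $(\mu,p)$ from the zero by Lemma 1.

Two updates are run because moving a word across the zero of $f$ may be expensive, and we do not know in advance on which side the midpoint lies.

**Lemma 6.** *Algorithm 1 takes $O(n)$ operations. It returns the normalized equilibrium if the instance is interior, and otherwise correctly reports that it is not.*

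**Proof.** The functions $\varphi$ and $\psi$ are nondecreasing, with slopes at most $m/\bar w$ and $\bar w/m$ respectively. Hence $P-\psi(\varphi(P))$ and $M-\varphi(\psi(M))$ are nondecreasing. Steps 2(b) and 2(c) therefore discard no solution.

With linear-time selection [4], an iteration takes time proportional to the number of undecided terms. It decides at least a quarter of them, so the loop costs $O(n)$. Step 3 solves a linear feasibility problem of constant size and obtains the relaxed minimizer $x_{ik}=w_k(p_k-\mu_i)$. This is nonnegative exactly when the final test succeeds, and then (5) and (6) hold. ∎

**Lemma 7.** *After $O(n\log n)$ preprocessing, words can be stored so that an update of size $K$ takes $O((K+1)\log^2n)$ operations, and steps 2(a) and 2(b) of Algorithm 2 take $O(\log n)$.*

**Proof.** All trees below are balanced. They are made persistent by copying the nodes that change [8], so that splitting and concatenating preserve the old versions.

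*Single segments.* A sender segment from $a$ to $a'$ adds

$$\sum_{i=a+1}^{a'}\frac{v_i+z}{i(i-1)b}$$

to $y$, and prefix sums give this map. The maps of the other segments, and the values $b(Q)$, require sums of $w_k$, $w_k\beta_k$ and $w_kc_k$ over the receivers whose two ranks lie in given intervals. Insert the receivers in preference order into a persistent tree keyed by capacity rank, with subtree sums. Each required sum is then a difference of two range sums. So the map and tests of any segment cost $O(\log n)$, and the binary search in Update costs $O(\log^2n)$.

*Words.* Store the segments of a word at the leaves of a tree. Each node holds the first and last positions of its subword and the composed affine map. For each of the six classes, it also holds the region of starting states that pass all tests of that class in the subword.

By Lemma 3, in the coordinates $(y-z,\,y+z)$ each test is bounded by a line with slope in $[-1,1]$. Each region is therefore bounded by an upper or a lower envelope of such lines, unless the class has no tests. We store the irredundant half-planes of a region, in order, in a secondary tree. An invertible affine change of variables preserves irredundancy and order along the boundary. It can thus be recorded as a tag at the root of the secondary tree and pushed down when nodes are visited.

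To form a node from its children, pull each region of the right child back through the map of the left child, which has determinant $1$. By Lemma 3, the slope ranges of the two envelopes share at most an endpoint. If they share one, delete the weaker of the two parallel half-planes.

We now use the following result of Overmars and van Leeuwen [15]: the common tangent of two upper convex hulls that are separated by a vertical line and stored in balanced trees can be found in $O(\log n)$ operations. In dual form, it finds the unique crossing of two upper envelopes, or two lower envelopes, with disjoint slope ranges. Splitting both envelopes at the crossing and concatenating gives the new region. A node is thus formed in $O(\log n)$ operations, and a word can be split or concatenated in $O(\log^2n)$.

*Queries.* Searching by $a+j+l$ decides whether a position lies on a word. To find the first failing segment, descend from the root with the current state. If the state lies in all six regions of the left child, apply that child's map and go right. Otherwise go left. Test the leaf that is reached directly. This takes $O(\log^2n)$ operations, so each iteration of Update costs $O(\log^2n)$.

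Finally, by (14), the state at $Q_0$ moves along a line with a strictly positive direction vector. This line crosses each envelope at the root exactly once, and binary search finds the crossing. We obtain the interval that the word fits, and the root's map gives $f$ on it. ∎

It remains to bound the sizes of the accepted updates.

**Lemma 8.** *Fix $\theta^*\in I$. Consider a sequence of updates whose parameters lie in $I$, all on one side of $\theta^*$. Suppose that the $r$th update starts from a word fitting a parameter at distance $d_r$ from $\theta^*$, and is called with a parameter at distance $d_r'$, where*

$$0<d_r'\le d_r/2,\qquad d_{r+1}\le d_r'.$$

*Then the sum of their sizes is $O(n\log n\log\Lambda)$.*

**Proof.** Sort the events by $\tau_e(\theta^*)$. For $\rho>0$, cut this list at every gap larger than $\rho$, and call the parts *$\rho$-clusters*.

Consider one update, with distances $d$ and $d'$. Call the $2\Lambda d$-clusters *coarse* and the $d'/(2n\Lambda)$-clusters *fine*. A coarse cluster is *mixed* if it contains more than one fine cluster. An event is *light* if its fine cluster has at most half as many events as its coarse cluster. We first show that the size of the update is at most six times the number of light events.

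Continue the old and new words so that they list all events of their extended sweeps. By Lemma 5, every event time is within $\Lambda d$ of its value at $\theta^*$. The coarse clusters therefore occur as consecutive blocks, in the same order, in both words.

A fine cluster has diameter less than $d'/\Lambda$ at $\theta^*$. For two events of different types, Lemma 5 shows that the difference of their times has moved by at least $d'/\Lambda$ at both parameters, in a direction determined by the types. Both words therefore order a fine cluster by type. The order is preference, capacity, sender to the right of $\theta^*$, and the reverse to the left.

Two facts follow.

(i) If a coarse cluster is not mixed, both words traverse it through the same positions. So every step of the new word that is not a step of the old word is an event of a mixed cluster.

(ii) A mixed cluster has $\ell\ge1$ light events, and its other events lie in a single fine cluster. The new word thus has at most $3+2\ell$ runs within it. At most $4+2\ell\le6\ell$ runs contain or immediately precede one of its events.

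Now take a segment produced by step 2 of Update, starting at $Q$. If $Q$ is not on the stored old word, it is not on its continuation either, because $b(Q)>0$. The first step of the segment is then not a step of the old word.

If $Q$ is on the stored old word, the old segment from $Q$ has just failed a test. Either the new segment has a different type, and its first step leaves the old word, or it is a proper initial part of the failed segment. In the latter case, maximality forces the next step to have a different type, and that step leaves the old word.

By (i), every computed segment therefore contains or immediately precedes an event of a mixed cluster. Each computed segment ends a run, so different ones lie in different runs. Fact (ii) now gives the claimed bound on the size.

We finish by counting how often an event $e$ can be light. Let $N_e(\rho)$ be the number of events in its $\rho$-cluster. This function is nondecreasing, with values between $1$ and $2n$. If $e$ is light in update $r$, then

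$$N_e\big(d_r'/(2n\Lambda)\big)\le\tfrac12N_e(2\Lambda d_r).$$

Put $q=1+\lceil\log_2(4n\Lambda^2)\rceil$. Then $d_{r+q}\le 2^{1-q}d_r'$, and so $2\Lambda d_{r+q}\le d_r'/(2n\Lambda)$. Along each residue class of $r$ modulo $q$, the value $N_e(2\Lambda d_r)$ thus at least halves after every update in which $e$ is light. Hence $e$ is light at most $q\log_2(2n)$ times. The sizes sum to at most $12nq\log_2(2n)$. ∎

**Theorem 2.** *For the game (1)–(3) on a complete bipartite network with $n$ agents, a pair $(\mu,p)$ representing the normalized equilibrium can be computed exactly and deterministically in*

1. *$O(n)$ operations if the instance is interior;*
2. *$O(n\log^3n\log(n\kappa))$ operations on every instance, where $\kappa=\max_k\alpha_k/\min_k\alpha_k$.*

*For the game of [17], where $\kappa=1$, the second bound is $O(n\log^4n)$.*

**Proof.** The first claim is Lemma 6. For the second, the loop of Algorithm 2 preserves $f(\theta_0)<0<f(\theta_1)$ and exits only with a zero of $f$. Its output is correct by Lemma 1 and Theorem 1.

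After steps 2(a) and 2(b), neither stored word fits the midpoint. Every accepted update therefore has size $K\ge1$. Because the two updates alternate, the abandoned one uses at most one more operation than the accepted one. By Lemma 7, the iteration costs $O(K\log^2n)$.

Take any finite number of completed iterations, and choose $\theta^*$ in the interior of the last interval. The accepted updates of $W_0$ all lie to the left of $\theta^*$. Each moves to the midpoint of an interval containing $\theta^*$, and so at least halves the distance to $\theta^*$. Step 2(a) can only reduce that distance. Lemma 8 thus applies to these updates, and symmetrically to those of $W_1$.

The total size is $O(n\log n\log(n\kappa))$, however many iterations were taken. Since every size is positive, the loop terminates, and its completed iterations cost $O(n\log^3n\log(n\kappa))$. Initialization and the final, incomplete iteration cost $O(n\log^2n)$. ∎

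The linear bound cannot be extended to all instances.

**Theorem 3.** *An algebraic computation tree with operations $+,-,\times,\div$ and sign tests that computes the receiver loads $X_k$ of a Nash equilibrium, for all instances with $m$ senders and $m$ receivers, has depth at least $\log_3(m!)=\Omega(n\log n)$. This holds even for unit slopes and capacities that never bind.*

**Proof.** Fix $\alpha_k=1$ and $C_k=m^2$. For a permutation $\pi$ of the receivers, consider the open set of pairs $(\mu,p)$ with

$$0<\mu_1<p_{\pi(1)}<\mu_2<p_{\pi(2)}<\dots<\mu_m<p_{\pi(m)}<1.$$

Define an instance by

$$A_i=\sum_k(p_k-\mu_i)^+,\qquad \beta_k=p_k+\sum_i(p_k-\mu_i)^+. \tag{15}$$

Since $\sum_iA_i<m^2$, the capacity constraints are redundant, and every Nash equilibrium is normalized. Conditions (5) and (6) hold. In the unique equilibrium, $X=\beta-p$, and sender $i$ uses exactly the receivers in $R_i=\{\pi(i),\dots,\pi(m)\}$.

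On this open set, (15) is a linear map from $(\mu,p)$ to $(A,\beta)$. It is injective, because the instance determines $x^*$, hence $p=\beta-X$ and $\mu_i=p_{\pi(m)}-x^*_{i,\pi(m)}$. Its image is therefore an open set $\Omega_\pi$, on which $X$ is a linear function $L_\pi(A,\beta)$.

The functions $L_\pi$ are distinct. Indeed, eliminating $\mu$ from (15) gives

$$\beta_k=(\text{a linear function of }p)+\sum_{i:\,k\in R_i}\frac{A_i}{|R_i|}. \tag{16}$$

The triples $(A,\beta,p)$ with $p=\beta-L_\pi(A,\beta)$ form a subspace of dimension $2m$. It is contained in the graph of (16), which has the same dimension, so the two are equal. Thus $L_\pi$ determines the coefficients in (16), and these determine the sets $R_i$ and the permutation $\pi$.

The inputs reaching a given leaf of the tree form a semialgebraic set, on which the output is a fixed vector of rational functions. For each $\pi$, one of the finitely many leaves receives an open subset of $\Omega_\pi$. Its output is then identically $L_\pi$. The tree therefore has at least $m!$ leaves, and each node has at most three children. ∎
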